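# ResMem revisited: the errors of learning and memorizing multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual memorization (ResMem) corrects a trained model by applying nearest neighbors to its training residuals. For a linear model of norm at most $L<1$ in dimension $d$, Yang et al. bounded its test risk by a constant times $d^2L^2n^{-2/3}+d^2(1-L)^2[\log(n^{1/d})/n]^{1/d}$. We determine this risk up to universal constants for every $n$, $d$ and $L$, and for every number $k$ of neighbors. It has the order of the *product* of the risks of the base model and of plain nearest neighbors, although both use the same sample. For one neighbor and $n\ge2d$, the order is $(1-L)^2n^{-2/d}$, with no dimension factor, logarithm or additive term. We also find the best $k$, a formula with vanishing relative error that covers soft weights and label noise, and a threshold at about $(4/3)^{d/2}$ samples below which one-neighbor memorization harms the base model.

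## 1 Introduction

A model that is too small to fit its training set can be given an external memory. The ResMem algorithm of Yang et al. [1] stores the model's training residuals and, at test time, adds the residuals of nearby training points to the prediction. To explain its success, they study a linear target of norm one, a linear model of norm at most $L<1$, and a single neighbor. Their main theorem bounds the test risk $R$ by

$$
R\lesssim d^2L^2n^{-2/3}+d^2(1-L)^2\left[\frac{\log(n^{1/d})}{n}\right]^{1/d}. \tag{1}
$$

This proves consistency. However, the right side exceeds the limiting risk $(1-L)^2$ of the base model until $n$ is roughly $d^{2d}$, and it does not vanish as $L\to1$. We therefore ask: *how much does memorizing the residuals gain, and at what sample size does the gain begin?*

Our contributions are as follows.

1. We give matching upper and lower bounds on $R$ for all $n,d,L,k$, with universal constants (Theorem 3.3).
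2. For $n\gg d$, we identify $R$ up to a vanishing relative error. This result also covers soft neighbor weights and Gaussian label noise (Theorem 3.4).
3. We deduce the best number of neighbors and the sample size at which memorization begins to help (Corollaries 3.5 and 3.6).

### 1.1 Regimes of ResMem

For one neighbor, the results distinguish three situations.

- **Sample size at most of order $d$.** ResMem has the same order of risk as the base model. That order changes sharply near $n=d$.
- **Sample size exponential in $d$.** The ratio of the two risks approaches $2(1-\sqrt{1-n^{-2/d}})$. It crosses one at $n=(4/3)^{d/2}$.
- **Fixed dimension.** The risk is asymptotic to $\Gamma(2+2/d)(1-L)^2n^{-2/d}$. For $d\ge3$, using more neighbors raises the exponent to $3/(d+1)$, compared with $1/d$ in (1).

## 2 Related work

Section 2.1 covers residual correction, and Section 2.2 covers its two components separately.

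### 2.1 Residual correction: prior work

We know of no sharper analysis of the problem in [1] than (1). Li and Zhang [2] and Zhou [3] obtain minimax rates for correcting a black-box predictor by nonparametric regression. Their predictor is fixed independently of the correction sample, and their rates concern a fixed dimension. In ResMem, one sample determines both the residual function and the neighbors.

### 2.2 Relation to existing analyses

**Nearest neighbors.** The order $n^{-2/d}$ of the squared nearest-neighbor distance and its fixed-dimensional constant are classical [4, 5]. The closest result on $k$ neighbors is due to Ayano [6]. For smooth targets on a cube, his upper bound contains the terms $k^{-1}(k/n)^{2/d}$ and $(k/n)^{3/d}$, with constants depending on $d$. Thus those two exponents are not new, and we borrow his conditioning on the $(k+1)$-st neighbor. Our estimate on the ball is two-sided and uniform in $d$, which requires a third term.

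**Random quantization.** The quantity $\sqrt{1-n^{-2/d}}$ is familiar from random spherical codes; see Pronzato and Zhigljavsky [7] for a recent treatment. The one-neighbor limit in Lemma A.2 is a calculation of that kind.

**Constrained least squares.** Vaškevičius and Zhivotovskiy [8] bound the excess risk of least squares over a Euclidean ball. Han [9] gives exact asymptotics for Gaussian designs when the constraint set contains the target. Here the target lies outside the set, and we need the error at every finite $n$, including $n=d$.

## 3 Theoretical results

### 3.1 Assumptions and setting

We keep both assumptions of [1].

**Assumption 3.1 (Covariates).** The training points $x_1,\dots,x_n$ and the test point $\tilde x$ are independent and uniform on the centered ball of radius $\sqrt{d+2}$ in $\mathbb R^d$. In particular, their covariance is $I$.

**Assumption 3.2 (Target and model).** The labels are $y_i=\langle\theta_\star,x_i\rangle$, where $\|\theta_\star\|=1$. For a given $0<L<1$, the base model is

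$$
\theta_n\in\operatorname*{argmin}_{\|\theta\|\le L}\sum_{i=1}^n(\langle\theta,x_i\rangle-y_i)^2 .
$$

If there are several minimizers, we take the one of least norm.

The prediction of ResMem is

$$
f_n^{\rm ResMem}(\tilde x)=\langle\theta_n,\tilde x\rangle+\sum_{i=1}^nw_i\,(y_i-\langle\theta_n,x_i\rangle).
$$

Unless stated otherwise, $w_i=1/k$ for the $k$ training points nearest to $\tilde x$, and $w_i=0$ for the rest. The rule in (1) is $k=1$. The test risk is

$$
R=\mathbb E\big(f_n^{\rm ResMem}(\tilde x)-\langle\theta_\star,\tilde x\rangle\big)^2 .
$$

Throughout, $c,C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and universal.

### 3.2 A factorization of the prediction error

Put

$$
u=\theta_\star-\theta_n,\qquad \bar x=\sum_iw_ix_i,\qquad v=\tilde x-\bar x .
$$

The prediction error is exactly $-\langle u,v\rangle$. The base model alone and the neighbor rule alone have risks

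$$
R_{\rm base}=\mathbb E\|u\|^2,\qquad R_{\rm mem}=\mathbb E\langle\theta_\star,v\rangle^2=\mathbb E\|v\|^2/d,
$$

where the last equality follows from rotation invariance. If $u$ and $v$ were independent, $R$ would equal $R_{\rm base}R_{\rm mem}$. We show that their dependence costs at most a constant factor in either direction.

### 3.3 Main theoretical result

Write $\varepsilon=1-L$ and $h=(k/n)^{1/d}$, and define

$$
\mathcal B=\begin{cases}
\varepsilon+1-n/d,& n<d,\\[2pt]
d\varepsilon^2\log\big(1+\frac1{d\varepsilon}\big),& n=d\ge2,\\[2pt]
\min\big\{\varepsilon,\ \frac{n\varepsilon^2}{n-d+1}\big\},&\text{otherwise},
\end{cases}
\qquad\quad
\mathcal M=\frac{h^2}{k}+\frac{h^3}{\sqrt d}+h^4 .
$$

**Theorem 3.3 (Sharp risk of ResMem).** *Under Assumptions 3.1 and 3.2, for all $d\ge1$, $1\le k\le n$ and $0<L<1$,*

$$
R_{\rm base}\asymp\mathcal B,\qquad R_{\rm mem}\asymp\mathcal M,\qquad R\asymp\mathcal B\,\mathcal M .
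$$

The proof is in Appendix B. The three terms of $\mathcal M$ come from the fluctuation of the neighbors, the truncation of neighborhoods at the boundary, and the curvature of the boundary.

The theorem implies (1) for every $n\ge2$. If $n\ge2d$, then $\mathcal B\asymp\varepsilon^2$, and $\mathcal M\asymp n^{-2/d}$ for $k=1$. If $n<2d$, then $R\lesssim1$, while the right side of (1) is $\gtrsim1$. The lower bound also shows that the term $n^{-2/3}$ in (1) does not describe a fast phase of learning. From $n=2d$ onward, the base model changes the order of the nearest-neighbor risk only by the factor $(1-L)^2$.

For large samples, the factorization becomes exact and holds more generally.

**Theorem 3.4 (Relative error, soft weights and noise).** *Let the weights $w_i\ge0$ sum to one and be any measurable functions of the distances $(\|\tilde x-x_j\|)_{j\le n}$. Let $y_i=\langle\theta_\star,x_i\rangle+\sigma\xi_i$, with $\sigma\ge0$ and independent standard Gaussian noise $\xi_i$. Keep the definition $R_{\rm mem}=\mathbb E\|v\|^2/d$, and put $\omega=\sqrt{(d+\log n)/n}$. There is a universal $C_0$ such that, for $n\ge C_0d$,*

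$$
\Big|\sqrt R-\sqrt{\varepsilon^2R_{\rm mem}+\sigma^2\mathbb E\|w\|^2}\Big|\lesssim(\varepsilon+\sigma)\,\omega\sqrt{R_{\rm mem}},
\qquad
\big|\sqrt{R_{\rm base}}-\varepsilon\big|\lesssim(\varepsilon+\sigma)\,\omega .
$$

This includes the exponential weights used in the experiments of [1], with the identity embedding. For $k$ equal weights and $k\omega^2\le1$, it gives

$$
R=\big(1+O(\omega\sqrt k)\big)\big(\varepsilon^2R_{\rm mem}+\sigma^2/k\big).
$$

We return to noiseless labels and equal weights for two consequences, proved in Appendix C.

**Corollary 3.5 (One neighbor and the best $k$).** *Let $n\ge2d$.*

*(a) For $k=1$, we have $R\asymp(1-L)^2n^{-2/d}$. If $d$ is fixed and $n\to\infty$, then $R\sim\Gamma(2+2/d)(1-L)^2n^{-2/d}$.*

*(b) For $d\ge2$,*

$$
\min_{1\le k\le n}R\asymp(1-L)^2\left(\frac{n^{-3/(d+1)}}{\sqrt d}+n^{-4/(d+2)}\right).
$$

*This order is attained at $k\asymp\min\{\sqrt d\,n^{1/(d+1)},\,n^{2/(d+2)}\}$.*

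**Corollary 3.6 (When memorization helps).** *If $d\to\infty$ and $n/d\to\infty$, then uniformly in $k$ and $L$,*

$$
\frac{R}{R_{\rm base}}=\big(1-\sqrt{1-h^2}\big)^2+\frac{h^2}k+o(1).
$$

*In particular, let $k=1$ and $n^{2/d}\to\gamma\in[1,\infty]$. ResMem is eventually better than the base model if $\gamma>4/3$, and worse if $\gamma<4/3$. If $\gamma=1$, the ratio tends to $2$.*

## 4 Discussion and future works

**Other covariates and targets.** Our proofs use rotation invariance and the linearity of the residual. We do not know which other distributions or model classes admit a product law with dimension-free constants.

**Learned embeddings.** Corollary 3.6 concerns neighbor search in the input space, whereas the experiments of [1] search in a learned embedding. The exponential threshold suggests that an explanation of their gains at moderate sample sizes must account for that embedding, or for low-dimensional structure in the data.

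## References

[1] Z. Yang, M. Lukasik, V. Nagarajan, Z. Li, A. S. Rawat, M. Zaheer, A. K. Menon and S. Kumar. ResMem: Learn what you can and memorize the rest. *NeurIPS*, 2023. arXiv:2302.01576.

[2] S. Li and L. Zhang. Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432, 2026.

[3] Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.

[4] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[5] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[6] T. Ayano. Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633, 2011.

[7] L. Pronzato and A. Zhigljavsky. Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568, 2026.

[8] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

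[9] Q. Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. arXiv:2201.08435, 2022.

[10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[11] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[12] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics* 11, 2011.

## A Some results for uniform random variables

Let $\mu$ be the uniform law on the unit ball $B$. Its first coordinate $W$ has density $c_d(1-t^2)^{(d-1)/2}$ on $(-1,1)$, with $c_d\asymp\sqrt d$. Hence, for every unit vector $e$, the variable $\langle e,x_1\rangle$ has bounded density and is sub-Gaussian, both with universal constants.

For $t<1$, let $\psi(t)=\mathbb E[W\mid W\ge t]$. This function is nonnegative and nondecreasing, and

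$$
\psi(t)\asymp d^{-1/2}(1-t^2)_+^{(d+1)/2}\quad(t\le0),\qquad t\le\psi(t)\le t+\psi(0)\quad(0\le t<1). \tag{2}
$$

The first estimate follows by integration. The second holds because $\psi(t)-t$ is nonincreasing for a log-concave density.

Fix $x=ae$, with $0<a<1$ and $\|e\|=1$, and fix $\eta\in(0,1]$. Let $r\le1+a$ be the radius for which $K=B\cap B(x,r)$ has $\mu(K)=\eta^d$. For $Y$ uniform on $K$, put

$$
Z=\langle x-Y,e\rangle,\qquad b=\mathbb EZ,\qquad V=\mathbb E\|Y-x\|^2 .
$$

By symmetry, $\mathbb EY=x-be$.

**Lemma A.1 (Centroid of a neighborhood).** *We have $V\asymp\eta^2$. For fixed $\eta$ and $x\sim\mu$,*

$$
\mathbb E_x\,b^2\asymp\eta^3/\sqrt d+\eta^4 .
$$

*Proof.* Volume comparison gives $r\ge\eta$. Since $(1-\eta)x+\eta B\subset B\cap B(x,2\eta)$, we also have $r\le2\eta$. Together with $\mathbb P(\|Y-x\|\le t)\le(t/\eta)^d$, this gives $\frac d{d+2}\eta^2\le V\le4\eta^2$.

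If $\eta=1$, then $b=a$ and the second claim is immediate. Assume $\eta<1$, and define

$$
\varphi_0(y)=1-\|y\|^2,\qquad\varphi_1(y)=r^2-\|y-x\|^2,\qquad z_0=\frac{r^2+a^2-1}{2a}<r .
$$

Then $\varphi_0(y)-\varphi_1(y)=2a(\langle x-y,e\rangle-z_0)$. The part of $K$ where $Z\ge z_0$ is therefore an entire cap of $B(x,r)$, and

$$
m:=\mathbb E[Z\mid Z\ge z_0]=r\,\psi(z_0/r).
$$

Let $q=\mathbb P(Z<z_0)$. The function $\min(\varphi_0,\varphi_1)_+$ is Lipschitz with support $K$, so its derivative along $e$ integrates to zero. At $Y$, that derivative equals $2Z-2a\mathbf 1\{Z<z_0\}$. Thus $b=aq$, and

$$
(1-q)m=\mathbb E\big[(a-Z)\mathbf 1\{Z<z_0\}\big]\le q,
$$

because $a-Z=\langle Y,e\rangle\le1$. Since $m\le2$, we get $q\ge m/3$. Conditioning on $Z\ge z_0$ can only increase the mean of $Z$, so

$$
am/3\le b\le\min\{m,a\}. \tag{3}
$$

*Upper bound.* Suppose $z_0>0$. Then $1-a<r^2\le4\eta^2$. If $a\ge1/2$, then $z_0\le r^2$, and (2) and (3) give $b\le r^2+Cr/\sqrt d$. If $a<1/2$, then $r^2>3/4$ and $b\le a\le r^2$.

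If instead $z_0\le0$, then $|z_0|/r\ge(1-a-4\eta^2)_+/(4\eta)$, and we use the first part of (2). In all cases,

$$
b^2\lesssim\eta^4+\frac{\eta^2}d\exp\left(-\frac{d\,(1-a-4\eta^2)_+^2}{16\eta^2}\right).
$$

The density of $a$ is at most $d$. Integrating gives $\mathbb E_xb^2\lesssim\eta^4+\eta^2(\eta^2+\eta/\sqrt d)$.

*Lower bound.* Put $\ell=\frac18\min\{\eta/\sqrt d,\,1/d\}$. The event $a\ge1-\ell$ has probability $\gtrsim d\ell$. On this event, $a\ge7/8$ and $z_0\ge\eta^2/2-2\ell$.

If $\eta\ge d^{-1/2}$, then $m\ge z_0\ge\eta^2/4$, and (3) gives $\mathbb E_xb^2\gtrsim\eta^4$. Otherwise $z_0/r\ge-1/(4\sqrt d)$, so $m\gtrsim\eta/\sqrt d$ and $\mathbb E_xb^2\gtrsim\eta^3/\sqrt d$. In each case this is the larger of the two terms. ∎

**Lemma A.2 (Risk of the neighbor rule).** *For $1\le k\le n$, we have $R_{\rm mem}\asymp\mathcal M$. As $d\to\infty$, uniformly in $k$ and $n$,*

$$
R_{\rm mem}=\big(1-\sqrt{1-h^2}\big)^2+h^2/k+o(1).
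$$

*Proof.* Rescale all points to $B$, and call the test point $x$. Given $x$, the masses $\mu(B(x,\|x_i-x\|))$ are independent and uniform on $[0,1]$. Let $P$ be the $(k+1)$-st smallest, with $P=1$ if $k=n$, and let $\eta=P^{1/d}$. Then $\eta$ is independent of $x$. Given both, the $k$ neighbors in random order are independent and uniform on $K$. Hence

$$
R_{\rm mem}=\frac{d+2}d\,\mathbb E\left[b^2+\frac{V-b^2}k\right]\asymp\mathbb E\left[b^2+\frac Vk\right]. \tag{4}
$$

The Beta moments are $\mathbb EP^{-1}=n/k$ and $\mathbb EP^4=\prod_{i=1}^4\frac{k+i}{n+i}\le(5k/n)^4$. By Jensen's inequality,

$$
h^j\le\mathbb E\eta^j\le5^{j/d}h^j\qquad(1\le j\le4). \tag{5}
$$

Lemma A.1 now proves the first claim.

For the limit, (5) gives $\mathbb E(\eta-h)^2\le5^{2/d}-1\to0$, and $a\to1$ in probability. By (4), compactness and bounded convergence, it suffices to show that along deterministic sequences $a\to1$, $\eta\to\eta_0$,

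$$
b\to1-\sqrt{1-\eta_0^2},\qquad V-b^2\to\eta_0^2 .
$$

If $\eta_0=0$, this follows from $V\le4\eta^2$. Otherwise, pass to a subsequence with $r\to r_0>0$. The slice of $K$ at $Z=z$ is a $(d-1)$-dimensional ball of squared radius

$$
H(z)=\min\{r^2-z^2,\ 1-(a-z)^2\},
$$

and is empty if $H(z)<0$. On $[-2,2]$, $H$ converges uniformly to $\min\{r_0^2,2z\}-z^2$. This limit has the unique maximizer $z_*=\min\{r_0^2/2,1\}$, with value $2z_*-z_*^2>0$.

Taking $d$-th roots in $\eta^d=c_d\int H_+^{(d-1)/2}$ yields $\eta_0^2=2z_*-z_*^2$, so $z_*=1-\sqrt{1-\eta_0^2}$. The density of $Z$ is proportional to $H_+^{(d-1)/2}$ and concentrates at $z_*$. Therefore $b\to z_*$ and $V=\mathbb E[Z^2+\frac{d-1}{d+1}H(Z)]\to z_*^2+\eta_0^2$. ∎

We also use two standard results. Let $X$ be the matrix with rows $x_i^\top$.

**Proposition A.3 ([10], Theorem 5.39).** *For $n\ge d$ and $t\ge0$, with probability at least $1-2e^{-ct^2}$, all singular values of $X$ lie within $C\sqrt d+t$ of $\sqrt n$.*

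**Proposition A.4 ([11], Theorem 3.2.12).** *Let $G$ be an $N\times p$ standard Gaussian matrix with $N\ge p$, and let $e$ be a unit vector independent of $G$. Then $1/(e^\top(G^\top G)^{-1}e)$ has law $\chi^2_{N-p+1}$ and is independent of $e$.*

In particular, $\mathbb E\operatorname{tr}(G^\top G)^{-1}=p/(N-p-1)$ for $N\ge p+2$. Also, regressing an independent standard Gaussian vector on $G$ gives coefficients $\beta$ with $\|\beta\|^2\sim\chi_p^2/\chi^2_{N-p+1}$, a ratio of independent variables.

## B Proofs of Theorems 3.3 and 3.4

Section B.1 puts the base model in spectral form. Section B.2 treats large samples and proves Theorem 3.4. Sections B.3 and B.4 treat the remaining sample sizes.

### B.1 Spectral form of the base model

By rotation invariance, the risks do not depend on the unit vector $\theta_\star$. We may therefore fix it or draw it uniformly and independently of the covariates, as convenient.

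Let $s_1\le\dots\le s_d$ be the eigenvalues of $\Sigma=X^\top X/n$, and let $t_j$ be the coordinates of $\theta_\star$ in an eigenbasis. When $\theta_\star$ is random, $t$ is uniform on the sphere and independent of $X$.

Let $\hat\theta$ be the unconstrained least squares solution of least norm. The optimality conditions give, in this basis,

$$
(\theta_n)_j=(1-a_j)\hat\theta_j,\qquad a_j=\frac\lambda{s_j+\lambda}, \tag{6}
$$

with $a_j=1$ when $s_j=0$. Here $\lambda=0$ if $\|\hat\theta\|\le L$, and otherwise $\lambda>0$ is determined by $\|\theta_n\|=L$. Without noise, $u_j=a_jt_j$.

### B.2 Large samples

Take $C_0\ge13$ and $\theta_\star$ random. Then $\hat\theta_j=t_j+\zeta_j$, where, given $X$, the $\zeta_j\sim N(0,\sigma^2/(ns_j))$ are independent of each other and of $t$. Put $\Delta=u-\varepsilon\theta_\star$. The prediction error is

$$
\Big(-\varepsilon\langle\theta_\star,v\rangle+\sigma\sum_iw_i\xi_i\Big)-\langle\Delta,v\rangle .
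$$

The bracket has second moment $\varepsilon^2R_{\rm mem}+\sigma^2\mathbb E\|w\|^2$. By Minkowski's inequality, the first claim of Theorem 3.4 follows from

$$
\mathbb E\langle\Delta,v\rangle^2\lesssim(\varepsilon^2+\sigma^2)\,\omega^2R_{\rm mem}. \tag{7}
$$

Let $\kappa=s_d/s_1$ and $a_0=(1-L/\|\hat\theta\|)_+$. The map $z\mapsto(1-L/z)_+$ differs from its value at $1$ by at most $|z-1|$, so $|a_0-\varepsilon|\le\|\zeta\|$. Since $\|\theta_n\|=(1-a_0)\|\hat\theta\|$, we have $a_d\le a_0\le a_1\le\kappa a_d$. Consequently,

$$
|a_j-\varepsilon|\le(\kappa-1)\varepsilon+\kappa\|\zeta\|,\qquad\Delta_j=(a_j-\varepsilon)t_j-(1-a_j)\zeta_j .
$$

Changing the signs of $t_j$ and $\zeta_j$ together preserves their law and preserves $\lambda$. It changes the sign of $\Delta_j$ alone. Thus $\mathbb E[\Delta\Delta^\top\mid X]$ is diagonal in the eigenbasis. Given $X$, the vectors $v$ and $\Delta$ are independent. Using $\mathbb Et_j^2=1/d$, we obtain

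$$
\mathbb E\langle\Delta,v\rangle^2\lesssim\mathbb E\left[\left((\kappa-1)^2\varepsilon^2+\frac{\kappa^2\sigma^2d}{ns_1}\right)\frac{\|v\|^2}d\right]. \tag{8}
$$

By Proposition A.3, the event $\mathcal A=\{\|\Sigma-I\|_{\rm op}\le C\omega\}$ has probability at least $1-2n^{-40}$. For $C_0$ large, $C\omega\le1/2$, and $\mathcal A$ contributes $\lesssim(\varepsilon^2+\sigma^2)\omega^2R_{\rm mem}$ to (8).

For the complement, take 13 disjoint blocks of $d$ rows of $X$. Each block $X_0$ satisfies the standard identity $\|X_0^{-1}\|_F^2=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from row $i$ to the span of the other rows of the block. Bounded marginal densities give $\mathbb P(\delta_i\le z)\lesssim z$. A union bound within blocks and independence across blocks yield

$$
\mathbb P(ns_1\le z)\lesssim(d^3z)^{13/2},\qquad\text{hence}\qquad\mathbb Es_1^{-6}\lesssim(nd^3)^6\le n^{24}.
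$$

Since $s_d\le d+2\le n$, the variable $\kappa^2(1+1/s_1)$ has second moment $\lesssim n^{28}$. Also $\|v\|^2/d\le12$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $\lesssim(\varepsilon^2+\sigma^2)n^{-6}$.

To absorb this term, write the norms of $\tilde x,x_1,\dots,x_n$ as $\sqrt{d+2}\,U_i^{1/d}$, with independent uniform $U_0,\dots,U_n$. Since $\|\bar x\|\le\max_i\|x_i\|$,

$$
R_{\rm mem}\ge d^{-2}\,\mathbb E\big(U_0-\max_{i\ge1}U_i\big)_+^2=\frac{2}{d^2(n+1)(n+2)(n+3)}\gtrsim n^{-5}.
$$

As $\omega^2\ge1/n$, this proves (7). The same argument with $\tilde x$ in place of $v$ gives $\mathbb E\|\Delta\|^2\lesssim(\varepsilon^2+\sigma^2)\omega^2$, which is the bound needed for $R_{\rm base}$. This proves Theorem 3.4. ∎

From now on, $\sigma=0$ and the weights are equal. Choose a universal $C_1\ge C_0$ so large that the relative errors in Theorem 3.4 are at most $1/2$ for $n\ge C_1d$. Together with Lemma A.2, this proves Theorem 3.3 in that range. **In the rest of Appendix B, $n\le C_1d$.** Then $h\asymp1$ and $\mathcal M\asymp1$, so we must show that $R_{\rm base}\asymp R\asymp\mathcal B$.

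### B.3 The base model for small samples

**Lemma B.1 (Gaussian comparison).** *For $p\in\{2,8\}$, replacing $X$ by a standard Gaussian matrix changes $\mathbb E\|u\|^p$ by at most a universal factor.*

*Proof.* By (6), $\|u\|$ depends only on $(s,t)$ and is unchanged when $s$ is multiplied by a positive constant. Suppose that $s_j\le s'_j\le Qs_j$ for all $j$, with $t$ fixed. The equation for the multiplier gives $\lambda\le\lambda'\le Q\lambda$. Hence $a_j/Q\le a_j'\le Qa_j$, and $\|u\|$ changes by a factor of at most $Q$.

In both designs, the rows have uniform directions and independent lengths $\ell_i$. Compare either design with the one whose rows are normalized to length one. By the min–max principle, the preceding observation applies with $Q=\max_i\ell_i^2/\min_i\ell_i^2$. This variable is independent of $t$ and of the normalized design. Since $\mathbb EQ^{-p}\ge1/\mathbb EQ^p$, it suffices to show that $\mathbb EQ^8\lesssim1$.

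Let $d\ge64$. For both designs, the Beta and Gamma moment formulas show that $\ell_i^2/d$ and $d/\ell_i^2$ have bounded $L^{d/4}$ norms. Taking maxima over $i$ costs a factor $n^{4/d}\lesssim1$. Cauchy–Schwarz then gives $\mathbb EQ^8\lesssim1$.

If $d<64$, then $n$ is bounded too, and we compare directly. The vector $u$ depends on $X$ only through $X/\|X\|_F$, which is uniform for a Gaussian design. Under Assumption 3.1, $X$ is uniform on a convex body lying between centered balls with radius ratio $\sqrt n$. Its direction therefore has density between $n^{-nd/2}$ and $n^{nd/2}$ relative to the uniform law. ∎

**Lemma B.2 (Error of the base model).** *We have $R_{\rm base}\asymp\mathcal B$. Moreover, $D_n:=(\mathbb E\|u\|^8)^{1/4}$ satisfies $D_n\lesssim\varepsilon+(1-n/d)_+$, and $D_n\lesssim\mathcal B$ if $n\ge d+7$.*

*Proof.* By Lemma B.1, we may take $X$ Gaussian.

*Upper bounds.* Put $\alpha=\langle u,\theta_\star\rangle=\sum_ja_jt_j^2$ and $\pi=\sum_{s_j=0}t_j^2$. The constraint gives $\alpha\ge\varepsilon$, and (6) gives

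$$
\pi\le\|u\|^2\le\alpha\le\sum_ja_j(2-a_j)t_j^2=1-\|\theta_n\|^2\le\max\{2\varepsilon,\pi\}. \tag{9}
$$

If $n<d$, then $\pi\sim{\rm Beta}(\frac{d-n}2,\frac n2)$, whose mean and $L^4$ norm are of order $1-n/d$. If $n\ge d$, then $\pi=0$. This proves the first bound on $D_n$, and the upper bound on $R_{\rm base}$ for $n<d$.

For $n\ge d$, let $\nu_p(\lambda)=\sum_jt_j^2(s_j+\lambda)^{-p}$. Then $\|u\|^2/\alpha^2=\nu_2(\lambda)/\nu_1(\lambda)^2$. This ratio is nonincreasing in $\lambda$, as differentiation and $\nu_2^2\le\nu_1\nu_3$ show. Hence

$$
\|u\|^2\le\min\{2\varepsilon,\,4\varepsilon^2T\},\qquad T=\frac{\nu_2(0)}{\nu_1(0)^2}=\frac{\|\Sigma^{-1}\theta_\star\|^2}{(\theta_\star^\top\Sigma^{-1}\theta_\star)^2}. \tag{10}
$$

Taking $\theta_\star=e_1$, block inversion gives $T=1+\|\beta\|^2$, where $\beta$ regresses the first column of $X$ on the others. So $T\sim1+\chi^2_{d-1}/\chi^2_{n-d+2}$, with $T=1$ if $d=1$. It follows that $\mathbb ET=(n-1)/(n-d)$ for $n>d$, and $\|T\|_{L^4}\lesssim n/(n-d+1)$ for $n\ge d+7$. For $n=d\ge2$,

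$$
\mathbb P(T>\tau)=1-(1-1/\tau)^{(d-1)/2}\asymp\frac d{d+\tau}\qquad(\tau\ge1), \tag{11}
$$

so $\mathbb E\min\{T,1/\varepsilon\}\asymp d\log(1+\frac1{d\varepsilon})$. Substituting in (10) proves the remaining upper bounds.

*A general lower bound.* Put $m=\lceil d\varepsilon\rceil+|n-d|$. We claim that

$$
R_{\rm base}\gtrsim\varepsilon^2(1+d/m). \tag{12}
$$

Fix $\theta_\star=e_1$ and $A=3200$. If $d\le2A^2m$, the claim follows from $\|u\|\ge\varepsilon$. Assume $d>2A^2m$.

We first bound the training loss. Regress the first column of $X$ on the next $n-Am$ columns, noting that $1\le n-Am\le d-1$. The coefficients $\beta$ satisfy

$$
\mathbb E(1+\|\beta\|^2)=\frac{n-1}{Am-1}\le\frac4{A\varepsilon},
$$

and the residual sum of squares has mean $Am$. By Markov's inequality, outside an event of probability $8/A+0.1$, these two quantities are at most $1/(2\varepsilon)$ and $10Am$ respectively. The vector $e_1-2\varepsilon(1,-\beta,0)$ then has squared norm at most $1-2\varepsilon\le L^2$. Comparing its loss with that of $\theta_n$ gives $\|Xu\|^2\le40Am\varepsilon^2$.

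Next, let $X'$ consist of the first $d-A^2m$ rows of $X$, and put

$$
z=(X'X'^\top)^{-1}X'e_1,\qquad z_\perp=e_1-X'^\top z .
$$

Here $z_\perp$ is the projection of $e_1$ on $\ker X'$. Rotation invariance and Proposition A.4 give

$$
\mathbb E\|z_\perp\|^2=\frac{A^2m}d,\qquad\mathbb E\|z\|^2=\frac1d\,\mathbb E\operatorname{tr}(X'X'^\top)^{-1}\le\frac2{A^2m}.
$$

Outside a further event of probability $0.2$, both squared norms are at most ten times these bounds. Thus, with probability at least $1/2$,

$$
\varepsilon\le\langle e_1,u\rangle\le\|z_\perp\|\,\|u\|+\|z\|\,\|Xu\|\le\sqrt{10A^2m/d}\,\|u\|+\varepsilon/2 .
$$

This proves (12).

For $n\ge d$, (12) gives $R_{\rm base}\gtrsim\min\{\varepsilon,n\varepsilon^2/(n-d+1)\}$. For $n<d$, it gives $R_{\rm base}\gtrsim\varepsilon$ whenever $d\varepsilon\ge d-n$, while (9) always gives $R_{\rm base}\gtrsim1-n/d$. These bounds match $\mathcal B$ unless $n=d\ge2$ and $d\varepsilon$ is below a small universal constant.

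*The logarithm at $n=d$.* If $t_1^2\ge4\varepsilon$, then (9) gives $a_1\le1/2$, that is, $\lambda\le s_1$. Hence $\nu_2(\lambda)\ge\nu_2(0)/4$ and $\|u\|^2\ge\varepsilon^2T/4$. Since $\mathbb P(t_1^2<4\varepsilon)\lesssim\sqrt{d\varepsilon}$, (11) yields

$$
R_{\rm base}\gtrsim\varepsilon^2\int_d^\infty\Big(\frac{cd}\tau-C\sqrt{d\varepsilon}\Big)_+\,\mathrm d\tau\gtrsim d\varepsilon^2\log\frac1{d\varepsilon}
$$

when $d\varepsilon$ is small enough. ∎

### B.4 Test risk of ResMem for small samples

Let $\rho_i=\langle u,x_i\rangle$ be the training residuals, and let $g=\sum_iw_i\rho_i$ be the correction. Then $R=\mathbb E(\langle u,\tilde x\rangle-g)^2$.

**Lemma B.3 (Size of the stored residuals).** *We have $\mathbb Eg^2\lesssim\mathcal B$ and $\|\max_i\rho_i^2\|_{L^2}\lesssim n^{1/4}\mathcal B$.*

*Proof.* First suppose that $d\le n\le d+7$ and $d\varepsilon<1$. Since $L\theta_\star$ is feasible,

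$$
g^2\le\max_i\rho_i^2\le\|Xu\|^2\le\varepsilon^2\|X\theta_\star\|^2 .
$$

The last variable has $L^2$ norm $\lesssim n\varepsilon^2\lesssim\mathcal B$, which proves both claims.

In every other case, Lemma B.2 applied to $n-1$ samples gives $D_{n-1}\lesssim\mathcal B$, with the convention $\theta_0=0$. Let $u'$ be the error of the base model trained without $x_1$. The vector $u'$ minimizes the loss on the other points, while $u$ minimizes the total loss. Comparing the two losses gives the usual leave-one-out inequality

$$
\rho_1^2\le\langle u',x_1\rangle^2 .
$$

Since $x_1$ is sub-Gaussian and independent of $u'$,

$$
\|\max_i\rho_i^2\|_{L^2}\le(n\,\mathbb E\rho_1^8)^{1/4}\lesssim n^{1/4}D_{n-1}.
$$

For the correction, condition on $\tilde x,x_2,\dots,x_n$. The point $x_1$ is among the $k$ neighbors exactly when it lies in a certain ball $K'$ centered at $\tilde x$. The probability $P'$ of this ball is distributed as the $k$-th smallest of $n-1$ uniform variables, with $P'=1$ if $k=n$. Thus $\mathbb E(nP'/k)^2\le2$.

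Let $e=\tilde x/\|\tilde x\|$. The second moment matrix of $x_1$ given $x_1\in K'$ has trace at most $d+2$ and is invariant under orthogonal maps fixing $e$. It is therefore at most $C(d\,ee^\top+I)$. Jensen's inequality and exchangeability give

$$
\mathbb Eg^2\le\frac nk\,\mathbb E\big[\mathbf 1\{x_1\in K'\}\langle u',x_1\rangle^2\big]
\lesssim\mathbb E\Big[\frac{nP'}k\big(d\langle u',e\rangle^2+\|u'\|^2\big)\Big]\lesssim D_{n-1}.
$$

The last step uses Cauchy–Schwarz and the fact that $e$ is uniform and independent of $u'$. ∎

The upper bound $R\le2R_{\rm base}+2\mathbb Eg^2\lesssim\mathcal B$ follows. For the lower bound, we must show that the correction cannot cancel the error of the base model. The next identity reflects the known fact that the mean of the $k$ nearest points is the gradient of a convex function [12].

**Lemma B.4 (Correlation with the neighbors).** *Almost surely, there are $c_{ij}\ge0$ such that*

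$$
J:=\mathbb E[\tilde x\bar x^\top\mid X]=\sum_{i<j}c_{ij}(x_i-x_j)(x_i-x_j)^\top .
$$

*Proof.* The perpendicular bisectors of the pairs $(x_i,x_j)$ are almost surely distinct. They divide space into cells on which $\bar x$ is constant. When the test point crosses a facet in the bisector of $(x_i,x_j)$ toward $x_j$, the vector $\bar x$ jumps by either $0$ or $(x_j-x_i)/k$.

Write $x=-\nabla\phi(x)$, where $\phi(x)=(d+2-\|x\|^2)/2$. This function is nonnegative on the support and zero on its boundary. Apply the divergence theorem in each cell and sum. Each facet contributes a nonnegative multiple of its unit normal $(x_j-x_i)/\|x_j-x_i\|$ times the transpose of the jump. ∎

If $n=1$, then $J=0$ and $R\ge R_{\rm base}$. Otherwise, let $\delta=\min_{i<j}\|x_i-x_j\|$. Lemma B.4 and the sub-Gaussian maximal inequality give

$$
\delta^2\sum_{i<j}c_{ij}\le\operatorname{tr}J\le\mathbb E\big[\max_i\langle\tilde x,x_i\rangle\mid X\big]\lesssim\sqrt{d\log n}.
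$$

A union bound gives $\mathbb P(\delta\le z\sqrt{d+2})\le n^2z^d\le(Cz)^d$, so $\|\delta^{-2}\|_{L^2}\lesssim1/d$ for $d\ge5$. By Cauchy–Schwarz and Lemma B.3,

$$
\mathbb E[\langle u,\tilde x\rangle g]=\mathbb E\sum_{i<j}c_{ij}(\rho_i-\rho_j)^2
\lesssim\frac{\sqrt{d\log n}}d\,n^{1/4}\mathcal B\lesssim\frac{\sqrt{\log d}}{d^{1/4}}\,\mathcal B .
$$

Hence, for $d$ above a universal constant,

$$
R\ge R_{\rm base}-2\,\mathbb E[\langle u,\tilde x\rangle g]\gtrsim\mathcal B .
$$

For the remaining dimensions, $n$ is bounded. Given the training data, $g$ takes at most $2^n$ values, whereas $\langle u,\tilde x\rangle$ has density at most $C/\|u\|$. With conditional probability at least $1/2$, it lies at distance at least $c\,2^{-n}\|u\|$ from all these values. Again $R\gtrsim R_{\rm base}\gtrsim\mathcal B$. Theorem 3.3 is proved. ∎

## C Proofs of the corollaries

**Corollary 3.5(a).** The order follows from Theorem 3.3. For the constant, use (4) with $k=1$. We have $V=\frac d{d+2}\eta^2$ whenever $a\le1-\eta$, and given $\eta$ this condition fails with probability at most $d\eta$. By (5),

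$$
R_{\rm mem}=\mathbb E\eta^2+O(d\,n^{-3/d}),\qquad
\mathbb E\eta^2=\frac{\Gamma(2+2/d)\,\Gamma(n+1)}{\Gamma(n+1+2/d)}\sim\Gamma(2+2/d)\,n^{-2/d}.
$$

Theorem 3.4 gives $R\sim\varepsilon^2R_{\rm mem}$. ∎

**Corollary 3.5(b).** Since $\mathcal B\asymp\varepsilon^2$, it suffices to minimize $\mathcal M$. Treat $k=nh^d$ as a real variable. The first term $h^{2-d}/n$ is nonincreasing in $h$, and the other two are increasing. It meets $h^3/\sqrt d$ at $h_1=(\sqrt d/n)^{1/(d+1)}$ and meets $h^4$ at $h_2=n^{-1/(d+2)}$.

The largest of the three terms is therefore minimized at $h=\min\{h_1,h_2\}$, where it equals $\max\{h_1^3/\sqrt d,\,h_2^4\}$. The corresponding value

$$
k=\min\big\{d^{d/(2d+2)}n^{1/(d+1)},\ n^{2/(d+2)}\big\}
$$

lies in $[1,n]$. Rounding it changes each term by at most a constant factor. Since $d^{1/(d+1)}\asymp1$, the claim follows. ∎

**Corollary 3.6.** Here $\omega\to0$, so Theorem 3.4 gives $R/R_{\rm base}=(1+o(1))R_{\rm mem}$ uniformly in $k$ and $L$. Now apply Lemma A.2. For $k=1$, the limit is $2(1-\sqrt{1-1/\gamma})$, which is decreasing in $\gamma$ and equals one at $\gamma=4/3$. ∎
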